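# When Is Uniform Status Updating Optimal for an Energy Harvesting Sensor with Multiple Destinations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sensor with Poisson energy arrivals and an infinite battery that broadcasts status updates to $K$ destinations without feedback. Transmissions are instantaneous, and each one is erased at each destination independently with probability $q$. The objective is to minimize the long-term average of the largest Age of Information (AoI) among the destinations. For $K=1$, best-effort uniform (BU) updating is known to be optimal. We determine exactly when this remains true. BU updating is always optimal for $K=2$. For $K\ge3$, it is optimal if and only if $q\le q_K$, where $q_K$ is the smallest positive root of an explicit polynomial, $q_3=(3-\sqrt5)/2$, and $q_K\sim(\ln2)/K$. BU updating never loses more than a factor of two, and this factor is approached as $K\to\infty$. We then show that saving energy for equally spaced bursts of one fixed size is exactly optimal among all online policies, both in explicit parameter ranges and for every $q$ when $K$ is sufficiently large ($K\ge10^{10}$ suffices). The proofs use the real-rootedness of $q$-Eulerian polynomials and a random rounding of optimal schedules.

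## I. Introduction

A sensor powered by harvested energy can report only as often as its random energy supply allows, so the timing of its reports matters. Their timeliness is commonly measured by the Age of Information (AoI), the time elapsed since the generation of the newest update held by the destination [1].

AoI minimization with energy harvesting has been studied in, e.g., [2]–[6]. For an infinite battery and a perfect channel, Wu, Yang and Wu [3] proved the optimality of *best-effort uniform* (BU) updating, which transmits at equally spaced epochs whenever energy is available. Feng and Yang [4] showed that BU updating remains optimal, within a broad class of policies, when updates are erased independently and there is no feedback. With feedback, it pays to retransmit immediately after a failure [5]. Erasures with a unit battery are treated in [6]. All of these results concern one destination.

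Feedback is least practical when there are many destinations. AoI in multicast and broadcast networks has been studied in [7], [8]. Rao and Modiano [9] call the largest AoI among the receivers the *age of broadcast*, and analyze it under random access. This is the relevant metric when all destinations must be up to date at once. To our knowledge, its optimization over energy-constrained schedules without feedback has not been considered.

In this paper, we keep the model of [4], let each transmission be heard by $K$ destinations through independent erasures, and ask whether BU updating minimizes the age of broadcast. One might expect so, since BU updating minimizes the average AoI of every individual destination. The answer is yes for $K\le2$. For $K\ge3$, it is yes exactly when the erasure probability $q$ is at most an explicit threshold (Theorem 1). With three destinations, for instance, the success probability must be at least $(\sqrt5-1)/2$. The loss of BU updating is at most a factor of two, and this is asymptotically tight (Theorem 2). We also prove that periodic bursts of one fixed size are optimal in explicit parameter ranges (Theorem 3), and for all $q$ when $K\ge10^{10}$ (Theorem 4). For the remaining parameters we obtain a limit formula for the optimum and periodic policies that approach it, but we do not prove that one burst size suffices.

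Our analysis turns the problem into a ground state problem for a bounded repulsive potential on the integers. The link between negative Fourier modes of such a potential and clustering is known in physics [10]. Clustered ground states on the real line have been established for other potentials by Sütő [11] and Edwin [12]. Those results do not cover our potential. Moreover, burst sizes are integers, so two sizes can tie and irregular mixtures of them must be controlled.

## II. System Model and Problem Formulation

Energy units arrive according to a Poisson process $W(t)$ of rate one. They are stored in an infinite battery that initially holds $E_0<\infty$ units. A transmission takes no time, uses one unit, and carries the current status. It is erased with probability $q=1-p\in(0,1)$, independently across transmissions and destinations.

A policy chooses epochs $0\le l_1\le l_2\le\cdots$. The number $M(t)$ of transmissions in $[0,t]$ must satisfy the energy causality constraint
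$$M(t)\le E_0+W(t).\tag{1}$$
An *online* policy may use past energy arrivals and private randomization, but it never observes erasures. As in [5], several transmissions may share an epoch. By (4) below, separating them slightly changes the performance of our policies arbitrarily little.

All destinations are up to date at time zero. Let $U_k(t)$ be the time stamp of the newest update at destination $k$, and set
$$\Delta(t)=\max_{1\le k\le K}\,(t-U_k(t)),\qquad R(T)=\int_0^T\Delta(t)\,dt .$$
We seek
$$A^*=\inf\ \limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{T},$$
where the infimum is over all online policies satisfying (1). A policy is *optimal* if it attains $A^*$.

Let $D$ be the number of transmissions needed until every destination has received one. Define
$$f(j)=\mathbb P(D>|j|)=1-(1-q^{|j|})^K,\qquad j\in\mathbb Z .$$
Then $f(0)=1$ and $f(j)\le Kq^{|j|}$. For an even summable sequence $g$, write $\hat g(\theta)=\sum_{j\in\mathbb Z}g(j)\cos j\theta$. For integers $m\ge1$, put
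$$S_m=\sum_{k\in\mathbb Z}f(km),\qquad A_m=\frac{mS_m}{2}.$$
In particular, $A_1=\mathbb E[D]-\frac12$. For $K=1$ this is the value $\frac{2-p}{2p}$ of [4].

## III. A Lower Bound

For a finitely supported sequence $x$, define
$$Q(x)=\sum_{i,j}f(i-j)x_ix_j,\qquad \Phi(x)=2\sum_ix_i-Q(x).$$

**Lemma 1.** *Let $x=(x_0,\dots,x_{M(T)})$ list the lengths, possibly zero, of the pieces into which the transmissions divide $[0,T]$. Then $\mathbb E[R(T)\mid x]=Q(x)/2$.*

**Proof.** The age $\Delta(t)$ is the measure of the set of $s\in[0,t]$ for which some destination receives nothing during $(s,t]$. If $s<t$ lie inside pieces $i$ and $j$, then $(s,t]$ contains $j-i$ transmissions, so this event has probability $f(j-i)$. Now integrate over $0\le s<t\le T$. ∎

Let $C_n$ be the maximum of $\Phi$ over nonnegative sequences supported on $\{1,\dots,n\}$. The maximum exists because $Q(x)\ge\sum x_i^2$ for $x\geq 0$. A maximizer satisfies $\sum_jf(i-j)x_j=1$ whenever $x_i>0$, and therefore
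$$x_i\le1,\qquad \sum_ix_i=Q(x)=C_n.\tag{2}$$
Since $f\ge0$, we have $C_{n+n'}\le C_n+C_{n'}$, so the limit
$$\gamma=\lim_{n\to\infty}C_n/n$$
exists. The choice $x_i=1/S_1$ shows that $\gamma\ge1/S_1>0$.

**Lemma 2.** *Every online policy satisfies $\liminf_{T\to\infty}\mathbb E[R(T)]/T\ge1/(2\gamma)$.*

**Proof.** Fix $\gamma'>\gamma$, and choose $c$ such that $C_n\le\gamma'n+c$ for all $n$. With $x$ as in Lemma 1,
$$2\gamma'T-\gamma'^2Q(x)=\Phi(\gamma'x)\le\gamma'(M(T)+1)+c.$$
By (1), $\mathbb E[M(T)]\le T+E_0$. Hence $\mathbb E[Q(x)]\ge T/\gamma'-O(1)$. Let $T\to\infty$ and then $\gamma'\downarrow\gamma$. ∎

The next lemma is a version of the standard linear programming bound for energy [13].

**Lemma 3.** *Let $g\le f$ be even, with $\hat g\ge0$, $\hat g(0)>0$ and $\sum_j|jg(j)|<\infty$. Then $A^*\ge\hat g(0)/2$.*

**Proof.** Put $b=\hat g(0)$ and $c=\sum_j|jg(j)|$. Then $\sum_{i=1}^n\big|b-\sum_{j=1}^ng(i-j)\big|\le c$. Let $x$ attain $C_n$. Using $\hat g\ge0$, then $g\le f$ and (2), we get
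$$0\le\sum_{i,j=1}^ng(i-j)\Big(x_i-\frac1b\Big)\Big(x_j-\frac1b\Big)\le-C_n+\frac nb+\frac{2c}b+\frac c{b^2}.$$
Thus $\gamma\le1/b$, and Lemma 2 applies. ∎

We will use the triangle $\Lambda_m(j)=\max\{1-|j|/m,0\}$, for which
$$\hat\Lambda_m(\theta)=\frac{\sin^2(m\theta/2)}{m\sin^2(\theta/2)}\ge0,\qquad\hat\Lambda_m(0)=m.\tag{3}$$

## IV. Optimal Online Status Updating

### A. Best-Effort Periodic Policies

**Definition 1 (Best-Effort Periodic Updating).** A *pattern* is a vector $x=(x_1,\dots,x_n)\ge0$ with $\sum x_i=n$ and $x_n>0$. For $r\ge1$, frame $r$ is the interval $[rn,(r+1)n)$. If the battery holds at least $n$ units at the start of this frame, the sensor transmits at the epochs $rn+x_1+\dots+x_{i-1}$, $1\le i\le n$. Otherwise, it skips the frame.

**Definition 2 (BU$_m$ Updating).** BU$_m$ is the policy with the length-$m$ pattern $(0,\dots,0,m)$. It sends a burst of $m$ copies every $m$ time units, energy permitting. BU$_1$ is BU updating.

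**Lemma 4.** *Under the policy with pattern $x$, extended periodically to $\mathbb Z$,*
$$\lim_{T\to\infty}\frac{\mathbb E[R(T)]}T=A(x):=\frac1{2n}\sum_{i=1}^n\sum_{j\in\mathbb Z}f(i-j)x_ix_j.\tag{4}$$
*In particular, BU$_m$ achieves $A_m$. Moreover, $A^*=\inf_xA(x)=1/(2\gamma)$.*

**Proof.** Attach erasure outcomes to all scheduled transmissions. Let $\Delta^\circ\le\Delta$ be the age under the virtual policy that never skips a frame. By Lemma 1, its long-term average is $A(x)$.

Let $Z_r$ count the skipped frames among the first $r$. If frame $r$ is skipped, then $W(rn)-n(r-Z_r)<n$. It follows that for every $r$,
$$Z_r\le1+\frac1n\max_{i\le r}|W(in)-in|,$$
and Doob's inequality gives $\mathbb E[Z_r]=O(\sqrt r)$.

If at least $n$ units arrive in $((r-1)n,rn]$, and the first scheduled transmission of frame $r$ suffers no erasure, then $\Delta(rn)=0$. These events are independent and have the same positive probability. Hence $\Delta(t)$ has an exponential tail, uniformly in $t$.

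Fix $J>0$. If $\Delta(t)\le J$ and no skipped frame meets $[t-J,t]$, then $\Delta(t)=\Delta^\circ(t)$. Therefore
$$\frac1T\int_0^T\mathbb E[\Delta(t)-\Delta^\circ(t)]\,dt\le\sup_t\mathbb E\big[\Delta(t)\mathbf 1_{\{\Delta(t)>J\}}\big]+\frac{J(J+n)\,\mathbb E[Z_{\lfloor T/n\rfloor}]}{T}.$$
Letting $T\to\infty$ and then $J\to\infty$ proves (4).

Finally, let $x$ attain $C_n$, and use a cyclic shift of $nx/C_n$ as the pattern. By (2), its value is at most
$$\frac{n}{2C_n^2}\Big(C_n+\sum_j|j|f(j)\Big),$$
which tends to $1/(2\gamma)$. This matches Lemma 2. ∎

### B. The Optimality Region of BU Updating

For a permutation $\tau$ of $\{1,\dots,K\}$, let $\operatorname{des}\tau$ be the number of indices $i$ with $\tau(i)>\tau(i+1)$, and let $\operatorname{maj}\tau$ be the sum of these indices. The $q$-Eulerian polynomial is
$$N(z)=\sum_\tau z^{\operatorname{des}\tau}q^{\operatorname{maj}\tau}.$$
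We use two published facts. The first is the MacMahon–Carlitz identity [14]:
$$H(z):=\sum_{j\ge0}(1+q+\dots+q^j)^Kz^j=\frac{N(z)}{\prod_{k=0}^K(1-q^kz)}.\tag{5}$$
The second, due to Savage and Visontai [15], is that $N$ has only real zeros for every $q>0$. Since its coefficients are positive, we can write
$$N(z)=\prod_{j=1}^{K-1}(1+r_jz),\qquad r_1\ge\dots\ge r_{K-1}>0 .$$

**Lemma 5.** *For $K\ge2$, the ratio $r_1/q$ is nondecreasing in $q$ and is at least $K-1$.*

**Proof.** Give a sequence $(I_1,\dots,I_j)$ of subsets of $\{1,\dots,K\}$ the weight $q^{|I_1|+\dots+|I_j|}$. The coefficient $h_j$ of $z^j$ in $H$ is the total weight of the chains $I_1\subseteq\dots\subseteq I_j$.

Let $v_j$ be the total weight of the sequences with $I_i\not\subseteq I_{i+1}$ for all $i<j$. We apply the inclusion–exclusion argument of [16]. Expanding $\prod_i(1-\mathbf 1\{I_i\subseteq I_{i+1}\})$ splits a sequence into chains, where a chain of length $\ell$ carries the sign $(-1)^{\ell-1}$. Thus
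$$\sum_{j\ge0}v_jz^j=\frac1{1-\sum_{\ell\ge1}(-1)^{\ell-1}h_\ell z^\ell}=\frac1{H(-z)}=\frac{\prod_{k=0}^K(1+q^kz)}{\prod_j(1-r_jz)}.$$
The radius of convergence is $1/r_1$, so $r_1=\limsup_jv_j^{1/j}$.

In a sequence counted by $v_j$, only the last set can be empty. So $v_j/q^{j-1}$ is a polynomial in $q$ with nonnegative coefficients, which proves the monotonicity. Sequences of singletons give $v_j\ge(K-1)^jq^j$, which proves the bound. ∎

For $K\ge3$, Lemma 5 and continuity give a unique $q_K\in(0,\frac1{K-1}]$ at which $r_1=1$. For $q<q_K$ we have $N(-1)=\prod_j(1-r_j)>0$. Hence $q_K$ is the smallest positive root of
$$\sum_\tau(-1)^{\operatorname{des}\tau}q^{\operatorname{maj}\tau}=0.\tag{6}$$

Next, we show that the other $r_j$ are small.

**Lemma 6.** *Let $K\ge3$ and $q\le\bar q:=1/(K-1)$. Then $b:=\sum_{j\ge2}r_j$ satisfies $b<1$ and $b=O(1/K)$, and*
$$\kappa:=\sum_{j=2}^{K-1}\frac{r_j}{1-r_j}+\sum_{k=1}^K\frac{q^k}{1+q^k}<1.$$

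**Proof.** Let $c_2(q)$ be the coefficient of $z^2$ in $N$. We have $r_1b\le c_2(q)$, and $c_2(q)/q$ is increasing. Lemma 5 therefore gives $b\le c_2(\bar q)$. When $b<1$, the first sum in $\kappa$ is at most $b/(1-b)$.

For $K=3$, $c_2=q^3$. So $b\le\frac18$ and $\kappa\le\frac17+\frac13+\frac15+\frac19<1$.

For $K=4$, $c_2=3q^3+5q^4+3q^5$. So $b\le\frac5{27}$ and $\kappa\le\frac5{22}+\frac12<1$.

Let $K\ge5$. By (5), $c_2$ is at most the coefficient of $z^2$ in $(1-z)(1-qz)H(z)$, which is
$$(1+q+q^2)^K-(1+q)^{K+1}+q.$$
Since $K\bar q=1+\bar q$, we have $(1+\bar q+\bar q^2)^K\le(1+\bar q)^Ke^{\bar q}$. Also $\bar q\le\frac14$ and $(1+\bar q)^K\le(5/4)^5<3.06$. Hence
$$b\le\bar q+3.06\,(e^{\bar q}-1-\bar q)<0.36 .$$
This gives $b=O(1/K)$ and $\kappa\le\frac9{16}+\frac13<1$. ∎

**Theorem 1.** *For $K\le2$, BU updating is optimal for every $q\in(0,1)$. For $K\ge3$, it is optimal if and only if $q\le q_K$, the smallest positive root of (6). We have $q_3=(3-\sqrt5)/2$, and $Kq_K\to\ln2$ as $K\to\infty$.*

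**Proof.** We first show that BU updating is optimal if and only if $\hat f\ge0$. If $\hat f\ge0$, apply Lemma 3 with $g=f$. Otherwise, by continuity, $\hat f(\theta)<0$ for some $\theta=2\pi k/n\in(0,\pi)$ with integers $k,n$. By (4), the pattern $x_j=1+\cos j\theta$ then achieves $A_1+\hat f(\theta)/4<A_1$.

Next, we determine the sign of $\hat f$. From the definition of $f$ and from (5),
$$\hat f(\theta)=\frac{\mathbb E[\sin((D-\frac12)\theta)]}{\sin(\theta/2)},\qquad\mathbb E[z^{D-1}]=p^K(1-z)H(z)=\frac{p^KN(z)}{\prod_{k=1}^K(1-q^kz)}.$$
Thus, for $0<\theta<\pi$, $\hat f(\theta)$ has the sign of $\sin\psi(\theta)$, where
$$\psi(\theta)=\frac\theta2+\sum_{j=1}^{K-1}\arg(1+r_je^{i\theta})-\sum_{k=1}^K\arg(1-q^ke^{i\theta}).$$
The arguments are principal values. The function $\psi$ is continuous on $[0,\pi)$, vanishes at $0$, and is positive on $(0,\pi)$.

Suppose $K\ge3$ and $q>q_K$, so that $r_1>1$. Then $\arg(1+r_1e^{i\theta})\to\pi$ as $\theta\uparrow\pi$, and $\liminf_{\theta\uparrow\pi}\psi(\theta)\ge3\pi/2$. So $\hat f$ takes negative values.

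Suppose instead that $K\le2$ or $q\le q_K$. For $K=2$ we have $r_1=q$. So in all these cases $r_1\le1$ if it is present, and its term in $\psi$ is at most $\theta/2$. For real $r$ with $|r|<1$, the function $\arg(1+re^{i\theta})$ vanishes at $\theta=\pi$, and its derivative satisfies
$$-\frac{|r|}{1-|r|}\le\operatorname{Re}\frac{re^{i\theta}}{1+re^{i\theta}}\le\frac{|r|}{1+|r|}.$$
Integrating over $[\theta,\pi]$, with $r=r_j$ for $j\ge2$ and with $r=-q^k$, we obtain
$$\psi(\theta)\le\theta+\kappa(\pi-\theta)<\pi .$$
Here $\kappa<1$ holds by Lemma 6 for $K\ge3$, and directly for $K\le2$. Hence $\hat f\ge0$.

For $K=3$, equation (6) reads $(1+q)(1-3q+q^2)=0$, which gives $q_3$. In general, comparing coefficients of $z$ in (5) gives $\sum_jr_j=(1+q)^K-\sum_{k=0}^Kq^k$. At $q=q_K$, the left side is $1+O(1/K)$ by Lemma 6. Therefore $(1+q_K)^K\to2$. ∎

**Theorem 2.** *For all $K$ and $q$, BU updating satisfies $A_1\le2A^*-\frac12$. For fixed $q$ and $K\to\infty$,*
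$$A_1\sim\log_{1/q}K,\qquad A^*\sim\tfrac12\log_{1/q}K .$$

**Proof.** Take $g(j)=\mathbb E[\Lambda_D(j)]\le f(j)$ in Lemma 3. By (3), $2A^*\ge\mathbb E[D]=A_1+\frac12$.

The variable $D$ is distributed as $\lceil X/\ln(1/q)\rceil$, where $X$ is the maximum of $K$ independent standard exponentials. Since $\mathbb E[X]=\sum_{k\le K}1/k$, we get $\mathbb E[D]\sim\log_{1/q}K$. For $m=\lceil\log_{1/q}(K\ln K)\rceil$ we have $S_m\to1$, so $A^*\le A_m\sim\frac12\log_{1/q}K$. ∎

### C. Optimality of Periodic Bursts

We begin with ranges in which Lemma 3 is tight.

**Theorem 3.**

*(i) If $K\ge3$ and $Kq^2\le1/10$, then BU$_1$ or BU$_2$ is optimal.*

*(ii) For any $K$, $q$ and $m\ge2$, BU$_m$ is optimal if*
$$f(j)\ge S_m\Big(1-\frac jm\Big)\ \text{ for }0<j<m,\qquad\text{and}\qquad4m\sum_{k\ge1}k^2f(km)\le S_m.$$

**Proof.** (i) Since $q^2\le1/30$,
$$\Sigma:=\sum_{k\ge1}(2k)^2f(2k)\le\frac{4Kq^2(1+q^2)}{(1-q^2)^3}<\frac12 .$$
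Let $g$ agree with $f$, except that
$$g(\pm1)=f(1)+\tfrac12\hat f(\pi)=\tfrac12+f(2)-f(3)+\cdots\ge\tfrac12 .$$
Then $\hat g(\pi)=0$ and $\hat g(0)=\hat f(0)+\hat f(\pi)=2A_2$. The quantity $\cos j\theta-\cos j\pi$ is nonnegative for odd $j$, and is at least $-j^2(1+\cos\theta)$ for even $j$. Hence
$$\hat g(\theta)\ge2\,(g(1)-\Sigma)(1+\cos\theta)\ge0.$$

If $\hat f(\pi)\le0$, then $g\le f$, and BU$_2$ is optimal by Lemma 3. If $\hat f(\pi)>0$, then $f$ is a convex combination of $g$ and the sequence $g_0$ obtained by replacing $f(\pm1)$ with zero. Since $\hat g_0\ge1-4\sum_{k\ge1}f(2k)\ge1-\Sigma>0$, we get $\hat f\ge0$, and BU$_1$ is optimal.

(ii) Let $g=f$ on $m\mathbb Z$, and $g=S_m\Lambda_m$ elsewhere. The first condition gives $g\le f$. Also,
$$\hat g(\theta)=S_m\hat\Lambda_m(\theta)-4\sum_{k\ge1}f(km)\sin^2\frac{km\theta}2 .$$
This is nonnegative by (3), the inequality $|\sin k\alpha|\le k|\sin\alpha|$, and the second condition. Since $\hat g(0)=mS_m=2A_m$, Lemma 3 applies. ∎

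To cover every $q$, we study the maximizers of $\Phi$ directly. **For the rest of this section, $K\ge10^{10}$.** Call a positive integer $d$ *short* if $q^d\ge K^{-4/5}$, and *long* otherwise.

We will show that the support of a maximizer consists of well separated single points and pairs. We then round each pair to one point at random, and bound the result gap by gap. The first step uses a second-variation argument familiar from the study of mildly repulsive potentials [17].

**Lemma 7.** *If $x$ attains $C_n$, then no two consecutive gaps in its support are both short.*

**Proof.** On its support, $x$ can be perturbed in every direction, so the matrix $(f(i-j))$ restricted to the support is positive semidefinite. It is thus the Gram matrix of unit vectors, whose mutual distances are $\sqrt2\,(1-q^{|i-j|})^{K/2}$.

Let $s\ge t$ be two consecutive gaps, in either order. Put $u=q^s$, $v=q^t$, and $y=(1-v)/(1-u)\in(0,1]$. The triangle inequality gives
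$$(1-uv)^{K/2}\le(1-u)^{K/2}+(1-v)^{K/2}.$$
Dividing by $(1-u)^{K/2}$ and using Bernoulli's inequality,
$$1+\tfrac K2uy\le(1+uy)^{K/2}\le1+y^{K/2}\le1+y.$$
Hence $q^s\le2/K$, and $s$ is long. ∎

Let $F(u)=1-(1-u)^K$. For $0\le a\le\frac12$, define
$$\phi_k(a)=F\big((a/K)^k\big),\qquad\sigma(a)=1+2\sum_{k\ge1}\phi_k(a),\qquad\omega(a)=\frac1{\sigma(a)}.$$
Put $a(d)=\min\{Kq^d,\frac12\}$, so that $\omega(a(d))=1/S_d$ whenever $Kq^d\le\frac12$. We have $1-e^{-1/2}\le\phi_1(\frac12)\le0.4$, $\sigma\le2$, and $\sigma'(a)\ge2(1-a/K)^{K-1}\ge1$. Consequently,
$$\omega(\tfrac12)<0.56,\qquad|\omega(a)-\omega(a')|\ge\tfrac14|a-a'|.\tag{7}$$

**Lemma 8.** *Let $y$ take values $w_1,\dots,w_\nu\in[0,2]$ at integers $t_1<\dots<t_\nu$, and vanish elsewhere. Put $a_i=a(t_{i+1}-t_i)$ and $\omega_i=\omega(a_i)$. Then*
$$\Phi(y)\le2+\sum_{i=1}^{\nu-1}\Big[\omega_i-\frac1{20}(w_i-\omega_i)^2\Big].$$

**Proof.** Extend $(w_i)$ and $(a_i)$ by zero to all $i\in\mathbb Z$, and let
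$$V=\sum_{i\in\mathbb Z}V_i,\qquad V_i=(w_{i+1}-w_i)^2+(a_{i+1}-a_i)^2.$$
Define $\Psi_k(\alpha_1,\dots,\alpha_k)=F(\alpha_1\cdots\alpha_k/K^k)$. Since $F$ is increasing,
$$Q(y)\ge\sum_iw_i^2+2\sum_{k\ge1}T_k,\qquad T_k:=\sum_iw_iw_{i+k}\Psi_k(a_i,\dots,a_{i+k-1}).\tag{8}$$

We first replace each $T_k$, $k\ge2$, by a sum over single gaps. Because $|F'|\le K$ and $|F''|\le K^2$, the function $\Psi_k$ and its first and second partial derivatives are bounded on $[0,\frac12]^k$ by $\eta=2K^{1-k}$. Hence $|\phi_k'|\le k\eta$ and $|\phi_k''|\le k^2\eta$.

Let $\delta_i^2=k(V_i+\dots+V_{i+k-1})$, so that $\sum_i\delta_i^2=k^2V$. By the Cauchy–Schwarz inequality, any two of $w_i,\dots,w_{i+k}$ differ by at most $\delta_i$, and so do any two of $a_i,\dots,a_{i+k}$.

Expand $\Psi_k(a_i,\dots,a_{i+k-1})$ and $\frac1k\sum_{j=0}^{k-1}\phi_k(a_{i+j})$ about the point whose coordinates all equal the mean of $a_i,\dots,a_{i+k-1}$. The constant terms agree, and both linear terms vanish by symmetry. So the two quantities differ by at most $k^2\eta\delta_i^2$. Also, $w_iw_{i+k}\le4$ differs from $(w_i^2+w_{i+k}^2)/2$ by at most $\delta_i^2/2$. Summing over $i$ and reindexing,
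$$T_k\ge\frac1{2k}\sum_{j=0}^{k-1}\sum_i\phi_k(a_i)\big(w_{i-j}^2+w_{i+1+j}^2\big)-\big(4k^2+\tfrac12\big)\eta k^2V.$$
For each $0\le j<k$, a shift of the summation index gives
$$\sum_i\phi_k(a_i)\big(w_{i-j}^2-w_i^2+w_{i+1+j}^2-w_{i+1}^2\big)=\sum_i\big(\phi_k(a_i)-\phi_k(a_{i+1+j})\big)\big(w_{i+1+j}^2-w_{i+1}^2\big).$$
The $i$th term on the right is at most $4k\eta\delta_i^2$ in absolute value. Since $4k^2+2k+\frac12\le6k^2$, we obtain
$$T_k\ge\sum_i\frac{w_i^2+w_{i+1}^2}2\,\phi_k(a_i)-12k^4K^{1-k}V.\tag{9}$$

For $k=1$, we use $2w_iw_{i+1}=w_i^2+w_{i+1}^2-(w_i-w_{i+1})^2$. Since $24\sum_{k\ge2}k^4K^{1-k}<10^{-3}$, (8) and (9) yield
$$\Phi(y)\le\sum_{i=0}^{\nu}\Big[w_i+w_{i+1}-\frac{\sigma(a_i)}2(w_i^2+w_{i+1}^2)+\phi_1(a_i)(w_i-w_{i+1})^2\Big]+10^{-3}V.\tag{10}$$
The brackets with $i=0$ and $i=\nu$ are at most $\frac12$. For $0<i<\nu$, put $e_i=(w_i-\omega_i)^2+(w_{i+1}-\omega_i)^2$, so that $(w_i-w_{i+1})^2\le2e_i$. Completing squares, the $i$th bracket is at most
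$$\omega_i-\Big(\frac{\sigma(a_i)}2-2\phi_1(a_i)\Big)e_i\le\omega_i-\Big(\frac12-\phi_1(a_i)\Big)e_i\le\omega_i-\frac{e_i}{10}.$$

Finally, for $1\le i\le\nu-2$, (7) gives
$$(a_{i+1}-a_i)^2\le32\big[(w_{i+1}-\omega_i)^2+(w_{i+1}-\omega_{i+1})^2\big].$$
Including the boundary terms, $V\le9+34\sum_{i=1}^{\nu-1}e_i$. Substituting into (10) gives $\Phi(y)\le2+\sum_{i=1}^{\nu-1}(\omega_i-e_i/20)$, which implies the lemma. ∎

**Theorem 4.** *If $K\ge10^{10}$, then for every $q\in(0,1)$,*
$$A^*=\min_{m\ge1}\ m\Big(\frac12+\sum_{k\ge1}\big[1-(1-q^{km})^K\big]\Big),$$
*and BU$_m$ is optimal for any minimizing integer $m$.*

**Proof.** Let $B=\min_mmS_m$, which exists because $S_m\ge1$. By Theorem 3(i), we may assume $Kq^2>1/10$. Then $1$ is short, so every long $d$ is at least $2$. We will prove that
$$C_n\le n/B+3\quad\text{for all }n.\tag{11}$$
By Lemma 2, this gives $A^*\ge B/2$, which BU$_m$ attains by Lemma 4.

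*Step 1: Long gaps.* Put $\beta(d)=d/B-\omega(a(d))$. We claim that for every long $d$,
$$\beta(d)\ge0,\qquad\text{and}\qquad\beta(d)\ge0.02\ \text{ unless }\ K^{-7/5}\le Kq^d\le\tfrac12.\tag{12}$$
If $Kq^d\le\frac12$, then $\beta(d)=d/B-1/S_d\ge0$ by the definition of $B$.

For the rest of the claim, note that $q^m\le K^{-6/5}$ implies $S_m\le1+2Kq^m/(1-q^m)\le1.03$, and hence $B\le1.03\,m$. If $Kq^d>\frac12$, apply this with $m=\lceil3d/2\rceil\le5d/3$. Then $d/B\ge0.58$, and $\beta(d)\ge0.02$ by (7). If $Kq^d<K^{-7/5}$, apply it with $m=\lceil d/2\rceil\le2d/3$. Then $d/B\ge1.4$, while $\omega\le1$. This proves (12).

*Step 2: Random rounding.* Let $x$ attain $C_n$, and cut its support at the long gaps into clusters $1,\dots,\nu$. By Lemma 7, each cluster is a single point or a pair. By (2), its total mass $w_i$ is at most $2$. If cluster $i$ is a pair, let $s_i$ be the short distance between its points, and let $\rho_i$ be the fraction of its mass at the right point.

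Independently for each pair, move all of its mass to the right point with probability $\rho_i$, and to the left point otherwise. This is a randomized form of the mass shifting of Motzkin and Straus [18]. Call the result $y$, with support $t_1<\dots<t_\nu$.

The total mass is unchanged, and so is the expected contribution to $Q$ of any two distinct clusters. Therefore
$$\Phi(x)=\mathbb E[\Phi(y)]+\sum_{i=1}^\nu\lambda_i,\tag{13}$$
where $\lambda_i=0$ for a single point, and $\lambda_i=2w_i^2\rho_i(1-\rho_i)(1-q^{s_i})^K$ for a pair. As $s_i$ is short and $K\ge10^{10}$,
$$(1-q^{s_i})^{K-2}\le e^{1-K^{1/5}}\le\frac1{2560K^3}.$$
Hence
$$\lambda_i\le\frac{\rho_i(1-\rho_i)(1-q^{s_i})^2}{320K^3}.\tag{14}$$

All gaps $d_i=t_{i+1}-t_i$ are long, and they sum to at most $n$. Lemma 8 and (12) give
$$\Phi(y)\le2+\frac nB-\sum_{i=1}^{\nu-1}\xi_i,\qquad\xi_i:=\beta(d_i)+\frac1{20}(w_i-\omega_i)^2\ge0.\tag{15}$$

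*Step 3: Paying for the rounding.* We show that $\mathbb E[\xi_i]\ge\lambda_i$ for $i<\nu$. Only pairs need an argument. Condition on $t_{i+1}$. Then $d_i$ equals some long $d$ with probability $\rho_i$, and $d+s_i$ otherwise.

If $\beta(d)\ge0.02$, the conditional mean of $\xi_i$ is at least $0.02\rho_i\ge\lambda_i$. Otherwise, (12) gives
$$a(d)-a(d+s_i)=Kq^d(1-q^{s_i})\ge K^{-7/5}(1-q^{s_i}).$$
Since $w_i$ is not random, (7) and (14) imply
$$\mathbb E[\xi_i\mid t_{i+1}]\ge\frac1{20}\operatorname{Var}(\omega_i\mid t_{i+1})\ge\frac{\rho_i(1-\rho_i)(1-q^{s_i})^2}{320K^{14/5}}\ge\lambda_i .$$

Combining (13) and (15), and using $\lambda_\nu\le1$, we obtain (11). ∎

## V. Numerical Results

Equation (6) gives $q_3\approx0.382$, $q_4\approx0.242$ and $q_5\approx0.178$. Thus BU updating already fails to be optimal for a handful of destinations at moderate erasure rates.

The constant $10^{10}$ in Theorem 4 has not been optimized and is too large for practical use. Theorem 3, on the other hand, certifies optimality in systems of ordinary size. The table evaluates the series $A_1$ and $A_m$ for $q=0.1$. In each row, the hypotheses of the indicated theorem hold.

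| $K$ | Optimal burst size | BU updating, $A_1$ | Optimum, $A^*$ | Certified by |
|---|---|---|---|---|
| 5 | 1 | 0.964 | 0.964 | Theorem 3(i) |
| 10 | 2 | 1.258 | 1.193 | Theorem 3(i) |
| 50 | 3 | 1.944 | 1.647 | Theorem 3(ii) |
| 500 | 4 | 2.941 | 2.195 | Theorem 3(ii) |
| 5000 | 5 | 3.941 | 2.744 | Theorem 3(ii) |

The gain has an intuitive explanation. With many destinations, about $\log_{1/q}K$ transmissions are needed to reach the unluckiest one. Under uniform spacing, the largest AoI stays near this value at all times. A burst resets all destinations together with high probability, so the largest AoI follows a sawtooth whose average is about half as large.

## VI. Conclusions

We studied the largest AoI among $K$ destinations served, without feedback, by an infinite-battery energy harvesting sensor over independent erasure channels. BU updating is optimal exactly when $K\le2$ or $q\le q_K$, and its worst-case loss is a factor of two. Periodic bursts of one size are optimal in the ranges of Theorem 3, and for every $q$ when $K\ge10^{10}$. We conjecture that some BU$_m$ is optimal for all $K$ and $q$. The remaining cases are open.
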